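\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[1]{\langle#1\rangle}

\title{A Short Proof of the Berry-Esseen Bound for\\ High-dimensional Self-normalized Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This manuscript gives a short, self-contained proof of the Berry-Esseen bound of Chang, Takatsu, Urban and Kuchibhotla for the maximum of $d$ self-normalized sums of $n$ observations. The random denominators are removed by Chebyshev's inequality, and the numerators are compared with a Gaussian vector in a single interpolation. No central limit theorem, Gaussian comparison inequality or $U$-statistic bound is invoked. The proof keeps the original assumptions, which allow infinite variances and arbitrary dependence among coordinates, and it yields a stronger inequality. When the largest standardized coordinate has a bounded third moment, the rate $\log^{5/4}(ed)/n^{1/8}$ becomes $\log^{7/6}(ed)/n^{1/6}$.
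\end{abstract}

\section{Introduction}
Take a sample $X_1,\ldots,X_n$ of independent and identically distributed (IID) mean-zero vectors in $\Real^d$, and write $X_{ij}$ for the $j$th coordinate of $X_i$. Our object of study is the vector $T_n$ of self-normalized sums, with coordinates
\[
T_{nj}:=\frac{|\sum_{i=1}^n X_{ij}|}{(\sum_{i=1}^n X_{ij}^2)^{1/2}},\qquad j=1,\ldots,d,
\]
where $0/0=0$.

For $d=1$ the theory is classical. \citet{gine1997} characterized asymptotic normality, \citet{bentkus1996} proved a Berry-Esseen bound in terms of truncated moments, and \citet{jing2003} obtained Cram\'er-type deviations without exponential moments.

In high dimensions, \citet{das2024} treated independent coordinates. \citet{chang2025} then extended the truncated-moment approach to arbitrarily dependent coordinates, and their Theorem~1 is the result we reprove. Other work includes the relative-error bounds of \citet{qiu2025} and \citet{wu2026}, which restrict the correlations, and the sharp worst-case rates over rectangles of \citet{su2026}. These three papers assume more than two moments, so they do not contain the theorem of \citet{chang2025}.

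That theorem concerns the distance
\[
\rho(U,V):=\sup_{t\in\Real}\,\bigl|\Pb(\norm{U}_\infty\le t)-\Pb(\norm{V}_\infty\le t)\bigr|
\]
and two choices of Gaussian target:
\begin{itemize}
\item \textbf{Best Gaussian approximation:} $\Delta_n:=\inf_\Omega\rho(T_n,Z)$, where $Z\sim N(0,\Omega)$ and $\Omega$ ranges over all $d\times d$ correlation matrices.
\item \textbf{Moment matching Gaussian approximation:} $\Delta_n^X:=\rho(T_n,Z^X)$, where $Z^X\sim N(0,{\rm Corr}(X_1))$. This choice needs finite variances.
\end{itemize}
We derive both bounds from one argument. The only facts used without proof are calculus, elementary moment and tail inequalities (symmetrization, Hoeffding, Mills), and Gaussian integration by parts.

\paragraph{Notation.} We put $L:=\log(ed)\ge1$, and $C$ is an absolute constant that may change from line to line. We write $a\vee b$ and $a\wedge b$ for the maximum and the minimum, and $e_1,\ldots,e_d$ for the standard basis. For a vector, matrix or tensor $A$, $\norm{A}_1$ is the sum and $\norm{A}_\infty$ the largest of the absolute values of its entries. The entrywise inner product thus satisfies $|\ip{A,B}|\le\norm{A}_1\norm{B}_\infty$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$.

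\section{Main Results}
The truncation levels and truncated vectors are those of \citet{chang2025}:
\begin{equation}\label{eq:trunc}
a_j^2:=\sup\bigl\{b\ge0:\Eb[X_{1j}^2\one\{X_{1j}^2\le bn\}]\ge b\bigr\},\qquad
Y_{ij}:=\frac{X_{ij}}{a_jn^{1/2}}\one\{X_{ij}^2\le a_j^2n\}.
\end{equation}
As there, the definition of $Y_i$ presupposes that every $a_j$ is positive. Clearly $\norm{Y_i}_\infty\le1$, and Lemma~\ref{lem:trunc} shows that $n\Eb[Y_{1j}^2]=1$. The bounds involve four quantities:
\begin{align*}
p_n&:=n\Pb\Bigl(\max_{j\le d}X_{1j}^2/a_j^2>n\Bigr), & \mu_1&:=n\norm{\Eb[Y_1]}_\infty,\\
r_n&:=\max_{j\le d}\Eb\bigl[(X_{1j}^2/a_j^2)\one\{X_{1j}^2>a_j^2n\}\bigr], & \mu_3&:=n\Eb\norm{Y_1}_\infty^3.
\end{align*}

\begin{theorem}\label{thm:main}
For an absolute constant $C$ and all $n,d\ge1$,
\[
\Delta_n\le C\Bigl(p_n+L^{1/2}\mu_1+(L^{7/2}\mu_3)^{1/3}\Bigr).
\]
If the coordinates of $X_1$ have finite variances, then also
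\[
\Delta_n^X\le C\Bigl(p_n+Lr_n^{1/2}+L^{1/2}\mu_1+(L^{7/2}\mu_3)^{1/3}\Bigr).
\]
\end{theorem}

\begin{corollary}\label{cor:main}
If $\sigma_j^2:=\Eb[X_{1j}^2]\in(0,\infty)$ for all $j$, then for every $\delta\in(0,1]$,
\[
\Delta_n\le\Delta_n^X\le C\log^{7/6}(ed)\,n^{-\delta/6}\Bigl(\Eb\max_{j\le d}|X_{1j}/\sigma_j|^{2+\delta}\Bigr)^{1/3}.
\]
\end{corollary}

\begin{remark}[Recovering the original theorem]
Theorem~1 of \citet{chang2025} states that
\begin{align*}
\Delta_n&\le C\bigl(p_n+(L^{5/2}\mu_1)^{1/2}+(L^5\mu_3)^{1/4}\bigr),\\
\Delta_n^X&\le C\bigl(p_n+Lr_n^{1/2}+(L^{5/2}\mu_1)^{1/2}+(L^5\mu_3)^{1/4}\bigr).
\end{align*}
Both inequalities follow from Theorem~\ref{thm:main}. Since $\rho\le1$, each term of our bounds may be capped at $1$, and
\[
1\wedge(L^{1/2}\mu_1)\le(L^{5/2}\mu_1)^{1/2},\qquad 1\wedge(L^{7/2}\mu_3)^{1/3}\le(L^5\mu_3)^{1/4}.
\]
For $\delta=1$, Corollary~\ref{cor:main} has the rate $n^{-1/6}$ anticipated in Section~3 of that paper. When the moment in the corollary is bounded, the error vanishes for $\log d=o(n^{1/7})$, compared with $\log d=o(n^{1/10})$ there.
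\end{remark}

\subsection{Sketch of the proof}
Let $S:=\sum_{i=1}^nY_i$. Let $Z\sim N(0,\Omega)$ for an \emph{arbitrary} correlation matrix $\Omega$, and put
\[
\varpi:=\norm{n\Eb[Y_1Y_1^\top]-\Omega}_\infty.
\]
We prove three inequalities:
\begin{align}
\rho(T_n,Z)&\le\rho(S,Z)+p_n+22L\mu_3^{1/3},\label{eq:A}\\
\rho(S,Z)&\le C\bigl(L^{1/2}\mu_1+L\varpi^{1/2}+(L^{7/2}\mu_3)^{1/3}\bigr),\label{eq:B}\\
\varpi&\le3r_n\qquad\mbox{if }\Omega={\rm Corr}(X_1).\label{eq:C}
\end{align}
The matrix $n\Eb[Y_1Y_1^\top]$ is positive semidefinite with unit diagonal, so it is a correlation matrix. Taking it as $\Omega$ gives $\varpi=0$, and \eqref{eq:A} and \eqref{eq:B} yield the bound on $\Delta_n$. Taking $\Omega={\rm Corr}(X_1)$ and using \eqref{eq:C} yields the bound on $\Delta_n^X$.

Inequality \eqref{eq:A} holds because the denominators are uniformly close to $1$ and $\log\norm{Z}_\infty$ has a bounded density. For \eqref{eq:B} we follow the path $S\sin\theta+Z\cos\theta$, and \eqref{eq:C} is a direct computation.

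\section{Comments on the proof technique}
The proof of \citet{chang2025} expands a smoothed reciprocal of each denominator. It controls the resulting $U$-statistics by decoupling and by four derivatives of a smoothed indicator. It also imports two results from \citet{cckk2022}: a general Gaussian approximation bound (their Lemma~A.1) and a Gaussian comparison inequality (their Proposition~2.1). Two observations let us dispense with all of these.

First, the denominators need no expansion. On the logarithmic scale they shift $\norm{S}_\infty$ by a small amount, and a bounded density absorbs a shift however it depends on $S$.

Second, the derivatives of a smoothed indicator are supported in a thin shell. Conditionally on $S$, Gaussian anti-concentration bounds the probability that $S\sin\theta+Z\cos\theta$ lies in this shell, at the price of a factor $1/\cos\theta$. Differentiating along the path produces a factor $\cos\theta$, and the two cancel. We therefore need no induction on $n$, no second truncation and no anti-concentration for $S$. The nonzero mean of $Y_1$ and the mismatch $\varpi$ appear as the first two terms of one Taylor expansion, so they need no separate treatment either.

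The individual devices are known. The smooth maximum and the leave-one-out Slepian--Stein interpolation are as in \citet{chatterjee2005}, \citet{rollin2013} and \citet{cck2013}. Localizing the derivatives to a shell is used in \citet{cck2017a} and \citet{cckk2022}, and conditioning on one component of the path to bound the shell probability appears in \citet{aronow2026}. Inequality \eqref{eq:A} is a quantitative form of Slutsky's argument. The closest instance we know is Remark~2.3 of \citet{su2026}, which treats $d=2$ and cites a Gaussian approximation theorem for the numerators.

Our contribution is the short proof, in the full truncated-moment setting. We claim no priority for the exponent $1/6$. For centered sums with a third moment, the rate in \eqref{eq:B} is contained in Theorem~2(i) of \citet{cckk2026}, whose proof is far longer. For self-normalized sums with finite moments, this exponent occurs in \citet{su2026} and in results of Chernozhukov and Chetverikov discussed there.

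\section{Proof of Theorem~\ref{thm:main}}
It remains to establish \eqref{eq:A}, \eqref{eq:B} and \eqref{eq:C}. Inequality \eqref{eq:B} is Proposition~\ref{prop:clt}, proved in Section~\ref{sec:clt}.

\paragraph{Proof of \eqref{eq:A}.}
Put $\tau:=\mu_3^{1/3}>0$. We may assume $\tau\le1/2$, as \eqref{eq:A} is trivial otherwise. Let $V_j:=(\sum_iY_{ij}^2)^{1/2}$, and let $\Ec$ be the event that no $X_{ij}$ is truncated in \eqref{eq:trunc} and $\max_j|V_j^2-1|\le\tau$. By a union bound, Chebyshev's inequality and Lemma~\ref{lem:max},
\[
\Pb(\Ec^c)\le p_n+16L\mu_3/\tau^2=p_n+16L\tau.
\]
On $\Ec$ we have $T_{nj}=|S_j|/V_j$ and $|\log V_j|\le\tau$ for all $j$. Hence, for $t\ge0$,
\[
\Pb(\norm{S}_\infty\le e^{-\tau}t)-\Pb(\Ec^c)\le\Pb(\norm{T_n}_\infty\le t)\le\Pb(\norm{S}_\infty\le e^{\tau}t)+\Pb(\Ec^c).
\]
Replacing $S$ by $Z$ on either side costs at most $\rho(S,Z)$. Replacing $e^{\pm\tau}t$ by $t$ then costs at most $6L\tau$, by Lemma~\ref{lem:anti}. This proves \eqref{eq:A}.

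\paragraph{Proof of \eqref{eq:C}.}
Let $\xi_j:=X_{1j}/a_j$. By Lemma~\ref{lem:trunc}, $1\le\Eb[\xi_j^2]\le1+r_n$. As $X_1$ is centered, $\Eb[\xi_j\xi_k]=\Omega_{jk}(\Eb[\xi_j^2]\Eb[\xi_k^2])^{1/2}$, which is within $r_n$ of $\Omega_{jk}$. Moreover,
\[
|\xi_j\xi_k-nY_{1j}Y_{1k}|\le(\xi_j^2\vee\xi_k^2)\one\{\xi_j^2\vee\xi_k^2>n\}\le\xi_j^2\one\{\xi_j^2>n\}+\xi_k^2\one\{\xi_k^2>n\},
\]
and the right side has expectation at most $2r_n$. This proves \eqref{eq:C}.

\begin{proof}[\bfseries Proof of Corollary~\ref{cor:main}]
Rescale so that every $\sigma_j=1$, and put $\kappa:=n^{-\delta/2}\Eb\norm{X_1}_\infty^{2+\delta}$. We may assume $\kappa\le1/4$. Then $\Eb[X_{1j}^2\one\{X_{1j}^2>n/2\}]\le2\kappa\le1/2$, so $b=1/2$ belongs to the set in \eqref{eq:trunc} and $a_j^2\ge1/2$. Thus $W:=\max_j|X_{1j}|/(a_jn^{1/2})$ satisfies $n\Eb[W^{2+\delta}]\le3\kappa$. Using $\Eb[X_1]=0$ for the second relation, we have
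\[
p_n=n\Pb(W>1),\quad \mu_1\le n\Eb[W\one\{W>1\}],\quad r_n\le n\Eb[W^2\one\{W>1\}],\quad \mu_3\le n\Eb[(W\wedge1)^3].
\]
Each of these is at most $n\Eb[W^{2+\delta}]\le 3\kappa$, so Theorem~\ref{thm:main} gives $\Delta_n^X\le CL^{7/6}\kappa^{1/3}$.
\end{proof}

\subsection{Technical Lemmas}
The three lemmas below are standard, and we include their proofs for completeness. The first is from Lemma~1.3 of \citet{bentkus1996}. The second is a case of Nemirovski's inequality \citep{dumbgen2010}. The third is essentially Nazarov's inequality \citep{nazarov2003,cck2017b}, proved here by the monotonicity argument of \citet{cck2015}.

\begin{lemma}\label{lem:trunc}
For every $j$, $a_j<\infty$ and $n\Eb[Y_{1j}^2]=1$.
\end{lemma}
\begin{proof}[\bfseries Proof of Lemma~\ref{lem:trunc}]
The function $m(b):=\Eb[X_{1j}^2\one\{X_{1j}^2\le bn\}]$ is nondecreasing, and $m(b)/b\to0$ as $b\to\infty$ by dominated convergence. So $a_j<\infty$. Whenever $m(b)\ge b$ we have $m(a_j^2)\ge m(b)\ge b$, and therefore $m(a_j^2)\ge a_j^2$. Applying $m$ again shows that $m(a_j^2)$ belongs to the set in \eqref{eq:trunc}. Hence $m(a_j^2)=a_j^2$.
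\end{proof}

\begin{lemma}\label{lem:max}
We have $\Eb\max_{j\le d}|\sum_{i}Y_{ij}^2-1|^2\le16L\mu_3$.
\end{lemma}
\begin{proof}[\bfseries Proof of Lemma~\ref{lem:max}]
By Lemma~\ref{lem:trunc} and symmetrization, the left side is at most $4\Eb[M^2]$, where $M:=\max_j|\sum_i\epsilon_iY_{ij}^2|$ and the $\epsilon_i$ are independent random signs. Let $B:=\sum_i\norm{Y_i}_\infty^4$. Given the $Y_i$, Hoeffding's inequality bounds the probability that $M^2>u$ by $1\wedge2de^{-u/(2B)}$. The integral of this over $u>0$ is $2B\log(2ed)\le4LB$. Finally, $\Eb[B]\le\mu_3$ because $\norm{Y_i}_\infty\le1$.
\end{proof}

\begin{lemma}\label{lem:anti}
Let $Z\sim N(0,\Omega)$, where $\Omega$ is a correlation matrix. For all $x\in\Real^d$ and $c>0$, the variable $\norm{x+cZ}_\infty$ has a density bounded by $4L^{1/2}/c$. The variable $\log\norm{Z}_\infty$ has a density bounded by $6L$.
\end{lemma}
\begin{proof}[\bfseries Proof of Lemma~\ref{lem:anti}]
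By scaling, take $c=1$. List the variables $\pm(x_k+Z_k)$ as $G_1,\ldots,G_{2d}$, with means $m_j$ and unit variances, and let $J$ be the first index at which their maximum is attained. For fixed $j$, write $G_k=\gamma_kG_j+R_k$, where $\gamma_k={\rm Cov}(G_j,G_k)\le1$ and $(R_k)_k$ is independent of $G_j$. Each difference $G_j-G_k=(1-\gamma_k)G_j-R_k$ is nondecreasing in $G_j$, and hence so is $q_j(u):=\Pb(J=j\mid G_j=u)$ in $u$. The density $f$ of $\norm{x+Z}_\infty=G_J$ and the functions $q_j$ therefore satisfy
\[
f(u)=\sum_{j=1}^{2d}q_j(u)\varphi(u-m_j),\qquad q_j(u)\bar\Phi(u-m_j)\le\Pb(J=j).
\]
Put $\lambda:=(2L)^{1/2}$, so that $2d\varphi(\lambda)\le1$. Mills' inequality $\varphi(z)\le(1+(z\vee0))\bar\Phi(z)$, applied for $z\le\lambda$, shows that $\varphi(z)\le(1+\lambda)\bar\Phi(z)+\varphi(\lambda)$ for all real $z$. Summing over $j$ gives $f\le(1+\lambda)+1\le4L^{1/2}$.

For the second claim, take $x=0$; we need $uf(u)\le6L$ for $u>0$. If $u\le\lambda$, this follows from $f\le4L^{1/2}$. If $u>\lambda$, then $uf(u)\le2du\varphi(u)\le2d\lambda\varphi(\lambda)\le\lambda$.
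\end{proof}

\subsection{Gaussian approximation}\label{sec:clt}
\begin{proposition}\label{prop:clt}
Let $Y_1,\ldots,Y_n$ be bounded IID vectors in $\Real^d$, not necessarily centered, with $n\Eb[Y_{1j}^2]=1$ for all $j$. Let $\Omega$ be any correlation matrix and $Z\sim N(0,\Omega)$. Then, with $S$, $\mu_1$, $\mu_3$ and $\varpi$ defined as above,
\[
\rho(S,Z)\le C\bigl(L^{1/2}\mu_1+L\varpi^{1/2}+(L^{7/2}\mu_3)^{1/3}\bigr).
\]
\end{proposition}
\begin{proof}[\bfseries Proof of Proposition~\ref{prop:clt}]
\emph{Smoothing.} Fix once and for all a smooth $g:\Real\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $t\in\Real$ and $\varepsilon>0$, put $\beta:=L/\varepsilon$ and
\[
F(x):=\beta^{-1}\log\sum_{v\in\{\pm e_1,\ldots,\pm e_d\}}e^{\beta v^\top x},\qquad h(x):=g\Bigl(\frac{F(x)-t}{\varepsilon}\Bigr).
\]
Since $\norm{x}_\infty\le F(x)\le\norm{x}_\infty+\varepsilon$,
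\begin{equation}\label{eq:sandwich}
\one\{\norm{x}_\infty\le t-\varepsilon\}\le h(x)\le\one\{\norm{x}_\infty\le t+\varepsilon\}.
\end{equation}
If $v$ is drawn with probability proportional to $e^{\beta v^\top x}$, then $\nabla F=\Eb v$ and $\nabla^kF=\beta^{k-1}\Eb(v-\Eb v)^{\otimes k}$ for $k=2,3$. As $\norm{v}_1=1$, this gives $\norm{\nabla^kF}_1\le2^k\beta^{k-1}$. The chain rule, the inequality $1/\varepsilon\le\beta$ and \eqref{eq:sandwich} now yield
\begin{equation}\label{eq:shell}
\norm{\nabla^kh(x)}_1\le C\varepsilon^{-1}\beta^{k-1}\one\{t-\varepsilon\le\norm{x}_\infty\le t+\varepsilon\},\qquad k=1,2,3.
\end{equation}

\emph{Interpolation.} Take $Z$ independent of the $Y_i$, and let $\psi(\theta):=\Eb h(S\sin\theta+Z\cos\theta)$. Fix $\theta\in(0,\pi/2)$, write $s=\sin\theta$ and $c=\cos\theta$, and define
\[
H(x):=c\,\Eb h(x+cZ).
\]
By Lemma~\ref{lem:anti}, $x+cZ$ lies in the shell of \eqref{eq:shell} with probability at most $8\varepsilon L^{1/2}/c$. Hence, uniformly in $\theta$,
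\begin{equation}\label{eq:H}
\sup_x\norm{\nabla^kH(x)}_1\le CL^{1/2}\beta^{k-1},\qquad k=1,2,3.
\end{equation}
Gaussian integration by parts gives $\Eb\ip{\nabla h(x+cZ),Z}=c\,\Eb\ip{\nabla^2h(x+cZ),\Omega}$, also for singular $\Omega$. As the $Y_i$ are IID, it follows that
\[
\psi'(\theta)=n\Eb\ip{\nabla H(sS),Y_1}-s\,\Eb\ip{\nabla^2H(sS),\Omega}.
\]
Let $S':=S-Y_1$, which is independent of $Y_1$. Expand around $sS'$, keeping two terms of $\nabla H$ and one term of $\nabla^2H$. By \eqref{eq:H} with $k=3$ and $\norm{\Omega}_\infty=1$,
\[
\psi'(\theta)=\bigl\langle\Eb\nabla H(sS'),\,n\Eb[Y_1]\bigr\rangle+s\bigl\langle\Eb\nabla^2H(sS'),\,n\Eb[Y_1Y_1^\top]-\Omega\bigr\rangle+R,
\]
where $|R|\le CL^{1/2}\beta^2(\mu_3+\Eb\norm{Y_1}_\infty)$. Since $n\Eb\norm{Y_1}_\infty^2\ge1$, H\"older's inequality gives $\Eb\norm{Y_1}_\infty\le n\Eb\norm{Y_1}_\infty^2\,\Eb\norm{Y_1}_\infty\le\mu_3$. Applying \eqref{eq:H} to the two leading terms and integrating over $\theta$, we obtain
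\begin{equation}\label{eq:smooth}
|\Eb h(S)-\Eb h(Z)|=|\psi(\pi/2)-\psi(0)|\le CL^{1/2}(\mu_1+\beta\varpi+\beta^2\mu_3).
\end{equation}

\emph{Conclusion.} By \eqref{eq:sandwich} and Lemma~\ref{lem:anti}, $\Eb h(Z)$ is within $8\varepsilon L^{1/2}$ of both $\Pb(\norm{Z}_\infty\le t\pm\varepsilon)$. Also, $\Pb(\norm{S}_\infty\le t-\varepsilon)\le\Eb h(S)\le\Pb(\norm{S}_\infty\le t+\varepsilon)$. As $t$ is arbitrary, \eqref{eq:smooth} implies
\[
\rho(S,Z)\le CL^{1/2}\Bigl(\varepsilon+\mu_1+\frac{L\varpi}{\varepsilon}+\frac{L^2\mu_3}{\varepsilon^2}\Bigr).
\]
The choice $\varepsilon=(L\varpi)^{1/2}+(L^2\mu_3)^{1/3}$ completes the proof.
\end{proof}

\end{document}
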